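# The Edge of Chaos of the Fourier Neural Operator Opens into an Interval: A Finite-Width Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the edge of chaos of a random Fourier neural operator (FNO) is a single point when the width $D$ is finite. For ReLU-type activations with biases, we show that it is not. Under the initialization given by mean-field theory, gradients of a ReLU FNO stop vanishing at weight variance $\sigma^2\approx2+3/D$, while activations start to explode only at $\sigma^2\approx2+5/D$. This holds for any number of modes, whereas the two thresholds coincide in densely connected networks. If the first harmonic is given a larger variance than the other modes, we prove more. On an open interval of variances, the input-output Jacobian neither vanishes nor explodes: its norm stays of order one at every depth. This interval lies between an ordered phase and a chaotic phase. Within it, the Jacobian becomes rank one, and every infinitesimal perturbation of the input turns into a translation of the output.

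## 1 Introduction

The FNO (Li et al., 2021) is a widely used surrogate model for partial differential equations, but deep FNOs are difficult to train. Koshizuka et al. (2024) traced this difficulty to initialization. At infinite width, all retained Fourier modes are amplified by the same factor $\chi$ near the spatially constant state. Gradients then vanish for $\chi<1$ and explode for $\chi>1$. As for the densely connected network (DCN), the *edge of chaos* is the single point $\chi=1$.

At finite width, even the best point is unsatisfactory for the DCN. The logarithm of the gradient norm is a random walk in depth. Tuning the weight variance removes its drift but leaves fluctuations of size $\sqrt{L/D}$ at depth $L$.

The FNO has two features that its mean-field theory does not use. First, its zero mode has real weights, while the other modes have complex weights. Koshizuka et al. equalize the mean gains by inserting a factor $\sqrt2$, but the fluctuations remain different. Second, the FNO commutes with translations, so the spatial derivative of a hidden representation is a tangent vector of the network.

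In this study, we determine how these features change the edge of chaos at large fixed width and unbounded depth. The first splits the critical point into two thresholds. The second ties one direction of the Jacobian to the forward signal, whose size is regulated by the nonlinearity. Our main result gives an interval of variances on which all other directions contract. A Gaussian network without normalization or skip connections can therefore have a Jacobian of order one at all depths, without exact tuning.

## 2 Background

### 2.1 Fourier neural operators

An FNO layer multiplies finitely many Fourier coefficients by weight matrices and then applies a pointwise activation. Its mean-field theory (Koshizuka et al., 2024) follows that of the DCN (Poole et al., 2016; Schoenholz et al., 2017). Kim (2025) developed an effective field theory for the FNO, allowing the variance to depend on the frequency and deriving criticality conditions for wide networks. These works describe averaged kernels rather than a single realization at infinite depth.

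### 2.2 Finite-width theory for neural networks

Hanin and Nica (2020) proved that gradients of ReLU networks are asymptotically log-normal when depth and width are proportional. For leaky ReLU at fixed width, Kogler et al. (2026) found the critical variance and proved that the log-norm of the activations still fluctuates like $\sqrt L$ there. Caesar (2026) computed the $1/D$ shift of the edge of chaos for general activations. In these results the edge moves but remains a point, namely $\sigma^2\approx2+5/D$ for ReLU. Qu et al. (2022) reported an extended critical regime with a different cause, heavy-tailed weights.

The closest work is Iqbal et al. (2026). For networks with an internal continuous symmetry, they observed that symmetry breaking protects one component of the Jacobian, and they analyzed the order parameter at infinite width. Mo (2026) discusses such neutral directions in recurrent networks. Lemma 3.2 below is this observation for translations. It bounds the Jacobian only from below, and only if the symmetry stays broken. We prove that it stays broken at finite width and bound the whole Jacobian from above.

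We also use two known ideas. Products of real and complex Gaussian matrices have different Lyapunov exponents (Newman, 1986; Forrester, 2013), and small negative powers serve as Lyapunov functions for stochastic persistence (Benaïm, 2018).

## 3 A finite-width theory for FNO

Section 3.1 describes the model, Section 3.2 states the results, and Section 3.3 specializes them to ReLU. The theorems are proved in Appendices A and B.

### 3.1 Problem setting

We consider the simplified FNO of Koshizuka et al. (2024), acting on functions on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $\langle F\rangle$ for the spatial mean, $\|F\|^2=\langle|F|^2\rangle$, $\partial$ for the spatial derivative, and $P_k$ for the projection onto $\operatorname{span}(\cos kx,\sin kx)$. With $K\ge2$ modes, the representations $X^{(\ell)}:\mathbb T\to\mathbb R^D$ are

$$
X^{(\ell)}=\phi(H^{(\ell)}),\qquad H^{(\ell)}(x)=b^{(\ell)}+\sum_{|k|<K}R^{(\ell,k)}\widehat X^{(\ell-1)}(k)e^{ikx},
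$$

where $\phi(t)=\max(t,at)$ with $0\le a<1$, and $R^{(\ell,-k)}$ is the complex conjugate of $R^{(\ell,k)}$.

The parameters are otherwise independent centered Gaussians. Biases have variance $\sigma_b^2>0$. The entries of $R^{(\ell,k)}$ have mean square $\mu_k\sigma^2/D$; they are real for $k=0$ and circular complex for $k\ge1$. We study two profiles.

- **Flat:** $\mu_k=1$ for all $k$. This is the initialization of Koshizuka et al.
- **Tapered:** $\mu_1=1$, and $\mu_k\le\mu<1$ for $k\ne1$. For $K=2$, omitting their factor $\sqrt2$ gives such a profile, with $\mu_0=1/2$.

The input $X^{(0)}\in H^1(\mathbb T;\mathbb R^D)$ is arbitrary subject to $P_1X^{(0)}\neq0$. Let $J_L$ be the Jacobian of $X^{(0)}\mapsto X^{(L)}$, defined on $L^2$ by the chain rule. Set

$$
\nu=\frac{1+a^2}{2},\qquad m=\frac{2(1+a^4)}{(1+a^2)^2}\in(1,2],\qquad \chi=\nu\sigma^2=1+\frac\tau D .
$$

The mean-field edge of chaos is $\tau=0$. The theorems hold for fixed $\tau$ and every $D\ge D_0(a,K,\mu,\tau)$, as $L\to\infty$.

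A plain ReLU network ($a=0$) can die at a layer where all channels are negative. For $a=0$ we therefore redraw any layer in which fewer than two channels have positive spatial mean. This changes the first $L$ layers with probability at most $L(D+1)2^{-D}$. Nothing is redrawn when $a>0$.

### 3.2 Expressivity and trainability at finite width

A bar denotes the average over the $D$ channels. For $X=X^{(\ell)}$ and $1\le k<K$, define

$$
u=\sigma_b^2+\mu_0\sigma^2\overline{\|P_0X\|^2},\qquad v_k=\mu_k\sigma^2\overline{\|P_kX\|^2},\qquad S=\sum_{k\ge1}v_k,\qquad q=u+S .
$$

**Lemma 3.1 (Iterated map).** *Given $X^{(\ell)}$, and before any redraw, the channels of $H^{(\ell+1)}$ are independent copies of*

$$
h=\sqrt u\,g+\sum_{k=1}^{K-1}\sqrt{v_k}\,\eta_k,\qquad \eta_k(x)=\zeta_k\cos kx+\zeta_k^*\sin kx,
$$

*where $g,\zeta_k,\zeta^*_k$ are independent standard Gaussians.*

Indeed, each Fourier coefficient is a linear combination of its own Gaussian parameters. Thus $(u,v_1,\dots,v_{K-1})$ is a Markov chain, and $S$ is the spatial variance of the pre-activations.

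**Lemma 3.2 (Translation mode).** *We have $J_L\partial X^{(0)}=\partial X^{(L)}$. Consequently,*

$$
\|J_L\|^2\|\partial X^{(0)}\|^2\ \ge\ \|\partial X^{(L)}\|^2\ \ge\ \|X^{(L)}-\langle X^{(L)}\rangle\|^2\ \ge\ DS_L/\sigma^2 .
$$

This follows by differentiating the layer equations in $x$. We call a sequence of random variables *tight* if it is bounded in probability, uniformly in $L$.

**Theorem 3.3 (Two thresholds).** *Suppose that the profile is flat.*

1. *If $\tau<m-\frac12$, then almost surely $\|J_L\|$ and $S_L$ decay exponentially.*
2. *If $m-\frac12<\tau<\frac{3m-1}2$, then $\|X^{(L)}\|$, $S_L^{-1}$ and $\|J_L\|^{-1}$ are tight.*
3. *If $\tau>\frac{3m-1}2$, then almost surely $\|X^{(L)}\|$ and $\|J_L\|$ grow exponentially.*

To see where the thresholds come from, let $\kappa=\phi'(g)^2/\nu$. Near the constant state, the energy of the zero mode is multiplied by $\chi\,\overline{\kappa g^2}$, and that of mode $k$ by $\chi\,\overline{\kappa\|\eta_k\|^2}$. The two summands have the same mean, but their variances are $3m-1$ and $2m-1$. The complex modes fluctuate less and therefore typically grow faster. In the DCN the first multiplier governs both activations and gradients, so there is no middle phase.

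In the middle phase of the FNO, activations stay bounded, spatial structure survives, and gradients do not vanish. For tapered profiles we can also rule out their explosion.

**Theorem 3.4 (Critical interval).** *Suppose that the profile is tapered. Then $\|X^{(L)}\|$ is tight, and the following hold.*

1. *If $\tau<m-\frac12$, then almost surely $\|J_L\|$ decays exponentially.*
2. *If $m-\frac12<\tau<\frac{16m+2}5$, then both $\|J_L\|$ and $\|J_L\|^{-1}$ are tight. Moreover, there is a random linear functional $\psi$ with $\psi(\partial X^{(0)})=1$ such that, almost surely,*
$$
\sup_{\|\xi\|\le1}\big\|J_L\xi-\psi(\xi)\,\partial X^{(L)}\big\|\longrightarrow0\quad\text{exponentially fast}.
$$
3. *If $\tau>28$, then almost surely $\|J_L\|$ grows exponentially.*

The top Lyapunov exponent is thus negative below the interval in part 2, exactly zero on it, and positive further above. On the interval, the $\sqrt L$ fluctuations of the DCN are absent. To first order, a very deep network responds to a change $\xi$ of its input only by shifting its output by $\psi(\xi)$.

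### 3.3 Initialization requirements for stable gradients

For ReLU, $m=2$ and $\sigma^2=2+2\tau/D$. The table lists the ranges of $D(\sigma^2-2)$ for large $D$.

| Architecture | Gradient vanishes | Intermediate phase | Gradient explodes |
|---|---|---|---|
| DCN (known) | $<5$ | none | $>5$ |
| Flat FNO | $<3$ | $(3,5)$: gradient does not vanish | $>5$ |
| Tapered FNO | $<3$ | $(3,13.6)$: gradient of order one | $>56$ |

He initialization, $\sigma^2=2$, is in the ordered phase in all three cases. For a tapered FNO, $\sigma^2=2+8/D$ gives a Jacobian of order one at every depth, for any $K$ and any $\sigma_b>0$. The same is true of all nearby variances.

## 4 Conclusion

At finite width, the edge of chaos of the FNO opens into an interval. Real and complex modes become unstable at different variances. When one harmonic dominates, translation symmetry holds the top Lyapunov exponent at zero while finite-width fluctuations contract the remaining directions.

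The analysis has several limitations. The upper bound on the Jacobian is proved only for tapered profiles, and the exact upper end of the critical interval is not determined. We work on the circle, whereas a grid has only discrete translation symmetry. We have not estimated $D_0$ or run experiments. Finally, a Jacobian of order one at initialization does not guarantee successful training, particularly since it becomes rank one.

## Appendix A. Proof of Theorem 3.3

**Notation.** By homogeneity we take $\sigma_b=1$. Then $u\ge1$ and $r:=\sqrt{S/q}\le\min(1,\sqrt S)$. A prime on a state variable denotes its value at the next layer. Constants $c,C>0$ may depend on $a,K,\mu,\tau$, but not on $D$, $\ell$ or the state.

Given $X^{(\ell)}$, we write $E$ for expectation over one Gaussian channel $h$, and $\mathbb E_\ell$ for expectation over the next layer, including the redraw. For quantities with bounded second moments, the redraw changes expectations by $O(e^{-cD})$. The standardized Gaussians of Lemma 3.1 have a conditional law that does not depend on the past, so they are i.i.d. across layers.

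A channel is *active* if $a>0$ or $g>0$. Outside the event

$$
\mathcal N=\Big\{\sqrt u\,|g|\le\sum_k\sqrt{v_k}\,\|\eta_k\|_\infty\Big\},
$$

the function $h$ has constant sign, so $\phi(h)=\phi'(g)h$. We have $E\kappa=1$ and $E\kappa^2=m$. By symmetry, the sign of $g$ is independent of every even function of centered variables jointly Gaussian with $g$. Define

$$
T=\frac{\|\phi(h)\|^2}{\nu q},\qquad T^\flat=\sum_{k=0}^{K-1}\frac{\|P_k\phi(h)\|^2}{\nu q},\qquad W=\frac{\|\phi(h)-\langle\phi(h)\rangle\|^2}{\nu q},
$$

$$
V^\flat=\sum_{k=1}^{K-1}\frac{\|P_k\phi(h)\|^2}{\nu S},\qquad V=\frac{\min(\|P_1\phi(h)\|^2,\|P_1h\|^2)}{\nu v_1}.
$$

Finally, let $\operatorname{Av}F=\limsup_LL^{-1}\sum_{\ell<L}F_\ell$. We use the strong law for martingale differences with bounded second moments. If $F_\ell$ is adapted and $\sup_\ell\mathbb EF_\ell^2<\infty$, it gives

$$
\frac1L\sum_{\ell<L}(\mathbb E_\ell F_{\ell+1}-F_\ell)\to0\quad\text{almost surely}.\tag{1}
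$$

In particular, $\mathbb E_\ell F'\le(1-\lambda)F+G$ implies $\operatorname{Av}F\le\lambda^{-1}\operatorname{Av}G$.

**Proof of Theorem 3.3.** We use Lemmas A.1 and A.2 below. For the flat profile,

$$
q'=1+\chi q\bar T^\flat\le1+\chi q\bar T,\qquad S'=\chi S\bar V^\flat,\qquad r'^2\le\bar W/\bar T .
$$

*Step 1: bounded activations.* Let $\tau<(3m-1)/2$, and choose $s\in(0,1/16]$ with $\tau<(1-s)(3m-1)/2$. For $\Phi=q^s(1+r^2)$, the lemmas give

$$
\mathbb E_\ell\Phi'\le2+(\chi q)^s\,\mathbb E_\ell[\bar T^s+\bar T^{s-1}\bar W]\le2+q^s\Big(1+r^2-\frac cD+\frac{Cr}D-cr^3\Big).
$$

Since $Cr/D-cr^3\le CD^{-3/2}$, this is at most $2+(1-c/4D)\Phi$ for large $D$. Hence $\sup_\ell\mathbb Eq_\ell^s<\infty$. As $\mathbb E_\ell\|X^{(\ell+1)}\|^2\le CDq$, the activations are tight.

*Step 2: persistence.* Let $\tau>m-\frac12$, and choose $s\in(0,1/16]$ with $\tau>(1+s)(m-\frac12)$. Then

$$
\mathbb E_\ell S'^{-s}\le(1-c/D+Cr)S^{-s}\le(1-c/D)S^{-s}+C .
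$$

Thus $S_L^{-1}$ is tight. Together with Step 1 and Lemma 3.2, this proves part 2.

*Step 3: the ordered phase.* Let $\tau<m-\frac12$. By Lemma A.2, the multipliers $M_k=\chi\,\overline{\kappa\|\eta_k\|^2}$ and $M_0=\chi\,\overline{\kappa g^2}$ have negative expected logarithms. Call a layer *linear* if none of its channels lies in $\mathcal N$. This is the case when $S\Gamma^2<1$, where $\Gamma$ is the maximum over channels of $\sum_k\|\eta_k\|_\infty/|g|$. In a linear layer, $v_k'\le M_kv_k$.

Since $\mathbb E\log^+\Gamma<\infty$, the strong law gives

$$
\sup_j\ \Gamma_j^2\,\max_{k\ge1}\prod_{i<j}M_{k,i}<\infty\quad\text{almost surely},
$$

where $i,j$ index layers. Hence there is $S_*>0$ such that, from any state with $S\le S_*$, all later layers are linear with probability at least $1/2$.

Next, $S'\le\sigma^2S\max\|\eta_k\|^2$, with the maximum over modes and channels. So for each $Q$, the probability that $S'\le S_*$ is bounded below over states with $q\le Q$. Step 1 and Fatou's lemma give $\liminf q_\ell<\infty$. By Lévy's zero-one law, almost surely all but finitely many layers are linear.

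Now replace $\phi'(h)$ by $\phi'(g)$ in the layer Jacobians. The resulting maps preserve frequencies. They multiply the squared norm of a perturbation of frequency $k$ by i.i.d. copies of $\mu_kM_k$. Applied to a basis of the retained modes, the strong law shows that their products decay exponentially from every starting layer. These maps eventually equal the true layer Jacobians. With Lemma 3.2, part 1 follows.

*Step 4: explosion.* Let $\tau>(3m-1)/2$. By (3) below with $s=0$ and Young's inequality,

$$
\mathbb E_\ell r'^2\le r^2-cr^3+CD^{-3}.
$$

Thus (1) gives $\operatorname{Av}r^3\le CD^{-3}$, and so $\operatorname{Av}r^2\le CD^{-2}$. Since $\mathbb E_\ell\log(\chi\bar T^\flat)\ge c/D-Cr^2$, the martingale strong law shows that $q_\ell$ grows exponentially. So does $\|X^{(\ell)}\|$.

Set $z_\ell=r_\ell^2\prod_{j=1}^{\ell}q_j/(q_j-1)\ge r_\ell^2$. Then $z'/z=\bar V^\flat/\bar T^\flat$. Because $3m-1>2m-1$, Cauchy–Schwarz and Lemma A.2 give, for small $s>0$,

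$$
\mathbb E_\ell z'^{-s}\le(1-c/D+Cr)z^{-s}\le(1-c/D)z^{-s}+C .
$$

By Borel–Cantelli, $1/z_\ell$ grows subexponentially. The product in $z_\ell$ converges, so the same holds for $1/r_\ell$. Hence $S_\ell=r_\ell^2q_\ell$ grows exponentially, and Lemma 3.2 gives part 3. ∎

Call a nonnegative function $Y$ of one channel *regular* if $EY\ge c$, $EY^j\le C_j$ for all $j\ge1$, and $E[Y^{-1/4};\text{active}]\le C$.

**Lemma A.1.**

*(a) If $|F|$ is bounded by a fixed polynomial in the Gaussians of Lemma 3.1 and finitely many further independent standard Gaussians, then $E[|F|;\mathcal N]\le Cr$.*

*(b) On an active channel, $\langle\phi'(h)F^2\rangle\ge c\|F\|^2$ for every $F$ in the range of $P_k$ and every $k<K$.*

*(c) $EW\le r^2-cr^3\le1-c$, and $EW^j\le C_jr^{2j}$.*

*(d) The variables $T,T^\flat,V,V^\flat$ are regular. We have $ET=1$ and $ET^\flat=1+O(r^2)$, and both have variance $3m-1+O(r)$. Both $V$ and $V^\flat$ have mean $1+O(r)$. Also $\operatorname{Var}V=2m-1+O(r)$ and $\operatorname{Var}V^\flat\le2m-1+Cr$.*

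*Proof.* (a) We may assume $r\le1/2$. Integrate first over $g$, which is confined to an interval of length $Cr\sum_k\|\eta_k\|_\infty$.

(b) This is clear if $a>0$. If $g>0$, the set $\{h>0\}$ has measure at least

$$
\frac{\langle h_+\rangle}{\|h\|_\infty}\ge\frac{\langle|h|\rangle}{2\|h\|_\infty}\ge\frac1{4K}.
$$

Such a set carries a fixed fraction of the energy of any sinusoid of frequency below $K$.

(c) The correlation of $h(0)$ and $h(x)$ is $1-t$, where $t(x)=q^{-1}\sum_kv_k(1-\cos kx)$ has mean $r^2$. The arc-cosine formula (Cho and Saul, 2009) reads

$$
\frac{E\phi(h(0))\phi(h(x))}{\nu q}=1-t+\frac{(1-a)^2}{2\pi\nu}\int_0^t\arccos(1-y)\,dy\ \ge\ 1-t+ct^{3/2}.
$$

Average over $x$ and apply Jensen's inequality, taking $c\le1/2$. The moment bounds follow from $W\le\|h-\langle h\rangle\|^2/(\nu q)$.

(d) By (b), on active channels $\zeta_k\mapsto\langle\phi(h)\cos kx\rangle$ increases at rate at least $c\sqrt{v_k}$. Likewise $g\mapsto\langle\phi(h)\rangle$ increases at rate at least $c\sqrt u$. Writing $v_0=u$, we get for $v_k>0$

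$$
\Pr\big(\text{active},\ \|P_k\phi(h)\|\le t\sqrt{v_k}\big)\le Ct .
$$

Applied to the largest relevant $v_k$, this gives the negative moments and the lower bounds on the means. It also shows that $v_1$ stays positive almost surely. The positive moments are bounded because $\phi$ is 1-Lipschitz.

Next, $|\sqrt T-\sqrt\kappa|g||\le C\|h/\sqrt q-g\|$, which is $O(r)$ in every $L^j$, and $0\le T-T^\flat\le W$. This gives the claims on $T$ and $T^\flat$. Outside $\mathcal N$, we have $V=\kappa\|\eta_1\|^2$ and $V^\flat=\kappa\sum_k(v_k/S)\|\eta_k\|^2$. Each $\|\eta_k\|^2$ is a standard exponential variable, so the remaining claims follow from (a). ∎

**Lemma A.2.** *Let $Y$ be regular, $\Sigma=\operatorname{Var}Y/(EY)^2$, and $|s|\le1/8$. Then $\mathbb E_\ell(\log\bar Y)^2\le C$, and*

$$
\mathbb E_\ell\bar Y^s=(EY)^s\Big(1+\frac{s(s-1)\Sigma}{2D}+O(D^{-3/2})\Big),\qquad \mathbb E_\ell\log\bar Y=\log EY-\frac{\Sigma}{2D}+O(D^{-3/2}).\tag{2}
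$$

*For $0\le s\le1/8$,*

$$
\mathbb E_\ell[\bar T^{s-1}\bar W]\le r^2-cr^3+Cr^2/D+Ce^{-cD}.\tag{3}
$$

*Proof.* On $\{\bar Y\ge EY/2\}$, use Taylor's formula and $E|\bar Y-EY|^3\le CD^{-3/2}$. The complement has probability at most $Ce^{-cD}$, since $Y$ is nonnegative with bounded second moment. Some channel $i$ is active and $\bar Y\ge Y_i/D$, so $\mathbb E_\ell\bar Y^{-1/4}\le CD^{5/4}$. By Cauchy–Schwarz, the complement contributes $O(e^{-cD})$. This proves the first assertions.

For (3), expand $\bar T^{s-1}$ around 1 on $\{\bar T\ge1/2\}$. Both $(\bar T-1)\bar W$ and $(\bar T-1)^2\bar W$ have mean $O(r^2/D)$. On the complement the integrand is at most 1, because $W\le T$. Now apply Lemma A.1(c). ∎

## Appendix B. Proof of Theorem 3.4

**Notation.** Write $v=v_1$, $\eta=\eta_1$, $w=S-v$, $\omega=w/S$ and $u_*=1/(1-\mu_0)$. Define

$$
\varepsilon=\tau-m+\tfrac12,\qquad \gamma=\frac{32(1-a)^2}{15\pi^2\nu},\qquad \theta=D\gamma\sqrt{v/u_*},
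$$

$$
\mathcal E=S+\sqrt w+\sqrt S\min(1,|u-u_*|)+\sqrt\omega/D+D^{-3/2}.
$$

Here $\theta/D$ is the fraction of energy that the first harmonic loses to the nonlinearity in one layer, and $\mathcal E$ collects the errors. The symbol $o(1)$ refers to $D\to\infty$.

Fix an input perturbation $\xi$, and let $\tilde h$ be the perturbation of the channel $h$ produced by $J_\ell\xi$. For a small constant $\alpha\in(0,1)$, use the inner product

$$
[F,G]=\langle P_1F\,P_1G\rangle+\alpha\sum_{k\ne1,\ k<K}\langle P_kF\,P_kG\rangle,\qquad [F]^2=[F,F].
$$

We measure the distance from the translation mode by

$$
\mathcal A_\ell=\min_{t\in\mathbb R}E[\tilde h-t\,\partial h]^2,
$$

and call the minimizer $\psi_\ell(\xi)$. It is linear in $\xi$.

**Proof of Theorem 3.4.** Lemma B.1 gives tightness of the activations and $\liminf q_\ell<\infty$. Step 3 of Appendix A then applies unchanged and proves part 1.

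Let $\varepsilon>0$, and put $\Theta_j=L^{-1}\sum_{\ell<L}\theta_\ell^j$. We have $v'\ge\chi v\bar V$. By (2) and Lemma B.2,

$$
\mathbb E_\ell\log(\chi\bar V)=(\varepsilon-\theta)/D+O(\mathcal E).
$$

Lemma B.1 gives $\limsup L^{-1}\log v_L\le0$ and $\operatorname{Av}\mathcal E=o(1/D)$. Therefore $\Theta_1\ge\varepsilon-o(1)$ for all large $L$, almost surely.

Lemma B.2 also gives

$$
\mathbb E_\ell v'-v=v(\tau-\theta)/D+O(S\mathcal E),
$$

and $\operatorname{Av}(S\mathcal E)=o(D^{-3})$ by Lemma B.1. Since $v$ is a constant multiple of $\theta^2/D^2$, (1) yields $\Theta_3\le\tau\Theta_2+o(1)$. Using $\Theta_2^2\le\Theta_1\Theta_3$ and $\Theta_1^2\le\Theta_2$, we conclude that for all large $L$,

$$
\varepsilon-o(1)\le\Theta_1\le\tau+o(1),\qquad\Theta_2\le\tau\Theta_1+o(1).\tag{4}
$$

*Part 2.* We have

$$
\min\big(\tfrac{13}8\theta,\ \tfrac78\theta+\tfrac m2\big)=\tfrac54\theta+\tfrac m4-\tfrac38\big|\theta-\tfrac{2m}3\big|.
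$$

Combine Lemma B.3, the martingale strong law, Cauchy–Schwarz and (4). The result is

$$
D\limsup_{L\to\infty}\frac{\log\mathcal A_L}{L}\le\max_{\varepsilon\le t\le\tau}\Big\{-\frac{t+m}4+\frac38\sqrt{\Big(\tau-\frac{4m}3\Big)t+\frac{4m^2}9}\Big\}+C\alpha+o(1).
$$

For $t>0$, the expression in braces is negative exactly when $9\tau<4t+20m$. This holds for all $t\ge\varepsilon$ because $5\tau<16m+2$. Choosing first $\alpha$ small and then $D$ large, we find that $\mathcal A_\ell$ decays exponentially.

By Lemma B.3, $|\psi_{\ell+1}-\psi_\ell|^2$ is at most $\mathcal A_\ell/S_{\ell+1}$ times a variable with bounded moments. That variable, $1/S_\ell$ and $q_\ell$ grow subexponentially, by Lemma B.1 and Borel–Cantelli. Hence $\psi_\ell(\xi)$ converges exponentially fast to a limit $\psi(\xi)$. Furthermore,

$$
\mathbb E_\ell\|J_{\ell+1}\xi-\psi_\ell\,\partial X^{(\ell+1)}\|^2\le C_\alpha D\mathcal A_\ell,\qquad \mathbb E_\ell\|\partial X^{(\ell+1)}\|^2\le CDS_\ell .
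$$

Markov's inequality and Borel–Cantelli show that $J_L\xi-\psi(\xi)\partial X^{(L)}\to0$ exponentially. Both terms depend only on the finitely many retained Fourier coefficients of $\xi$, so the convergence holds in operator norm.

Lemma 3.2 gives $\psi(\partial X^{(0)})=1$, and thus $0<\|\psi\|<\infty$. Finally, $\|\partial X^{(L)}\|$ and its reciprocal are tight, by the last display and Lemmas 3.2 and B.1. This proves part 2.

*Part 3.* By Lemma B.4, the martingale strong law and (4),

$$
D\liminf_{L\to\infty}\frac{\log\|J_L\|^2}L\ge\varepsilon-2-\frac78\tau-o(1)\ge\frac\tau8-\frac72-o(1).
$$

This is positive for $\tau>28$ and large $D$. ∎

**Lemma B.1 (Forward propagation).** *We have $\sup_\ell\mathbb Eq_\ell^8<\infty$ and, almost surely, $\operatorname{Av}S^4\le CD^{-8}$. If $\varepsilon>0$, then $\sup_\ell\mathbb Ev_\ell^{-s}<\infty$ for some $s>0$ and, almost surely, $\operatorname{Av}\mathcal E^2=o(D^{-2})$.*

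*Proof.* We have $q'\le1+\chi q(\mu\bar T+(1-\mu)\bar W)$. By Lemma A.1(c), $(\mathbb E_\ell q'^8)^{1/8}\le1+(1-c)q$ for large $D$. This gives the first claim and $\operatorname{Av}q^4\le C$. It also justifies the next three uses of (1).

From $S'\le\chi q\bar W$ we get $\mathbb E_\ell S'^4\le(1+C/D-cr)S^4$. This factor is at most $1-1/D$ unless $S\le Cq/D^2$. Hence

$$
\mathbb E_\ell S'^4\le(1-1/D)S^4+Cq^4D^{-9},\qquad\text{so}\qquad\operatorname{Av}S^4\le CD^{-8}.
$$

Fix $\tilde\mu\in(\mu,1)$. Splitting on $\mathcal N$ gives $\mathbb E_\ell w'\le\tilde\mu w+CrS$, so $\operatorname{Av}w\le CD^{-3}$.

The difference $\langle\phi(h)\rangle^2/\nu-u\kappa g^2$ is $O(\sqrt{qS})$ in $L^2$. Therefore

$$
\big(\mathbb E_\ell(u'-u_*)^2\big)^{1/2}\le\mu|u-u_*|+Cq/\sqrt D+C\sqrt{qS},
$$

and so $\operatorname{Av}(u-u_*)^2\le C/D$.

Now let $\varepsilon>0$. For small $s>0$ and then large $D$, (2) gives

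$$
\mathbb E_\ell(v'/v)^{-2s}\le\exp(Csr-cs/D),
$$

with $c,C$ independent of $s$. Since $w'\le\mu\chi q\bar W$, we also have $\mathbb E_\ell w'\le\tilde\mu S$, and thus

$$
\mathbb E_\ell(1+\sqrt{w'})\le(1+\sqrt w)(1+\sqrt v)\,e^{-c\min(1,\sqrt w)}.
$$

Put $\Phi=v^{-s}(1+\sqrt w)^{1/2}$, and note that $r\le\min(1,\sqrt v)+\min(1,\sqrt w)$. For small $s$, Cauchy–Schwarz yields

$$
\mathbb E_\ell\Phi'\le(1-c/D+C\sqrt v)\,\Phi .
$$

As $\sqrt v\,\Phi\le2q$, it follows that $\sup_\ell\mathbb E\Phi_\ell<\infty$. By Jensen's inequality, $\Phi^{1/2}$ satisfies an inequality of the same form, and (1) applies to it. Hence

$$
\operatorname{Av}v^{-s/2}\le CD\operatorname{Av}\big(S^{(1-s)/2}q^{1/8}\big)\le CD^s .
$$

Consequently $\operatorname{Av}\omega\le\operatorname{Av}(w/v)^{s/4}\le CD^{-s/4}$. These bounds and Cauchy–Schwarz show that the square of each term of $\mathcal E$ has average $o(D^{-2})$. ∎

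**Lemma B.2 (Nonlinear damping).** *Let $\tilde\eta$ be a copy of $\eta$ independent of $h$. Let $F=\delta\eta+\beta\,\partial\eta+\sqrt f\,\tilde\eta$, where $\delta^2+\beta^2+f\le1$. Then*

$$
\frac1\nu E\|P_1(\phi'(h)F)\|^2=\delta^2+\beta^2+f-\frac\theta D\Big(\frac{13}8\delta^2+\beta^2+\frac78f\Big)+O(\mathcal E).\tag{5}
$$

*Moreover, $EV=1-\theta/D+O(\mathcal E)$ and $\nu^{-1}E\|P_1\phi(h)\|^2=v(1-\theta/D)+O(S\mathcal E)$.*

*Proof.* First replace $h$ by $h^\circ=\sqrt u\,g+\sqrt v\,\eta$. The value of $\phi'$ at $x$ changes only when $g$ lies in an interval of length at most $|h(x)-h^\circ(x)|$, determined by the other variables. Since $P_1$ is bounded from $L^1$ to $L^2$, the replacement costs $O(\sqrt w)$.

After a translation, $\eta=\rho\cos x$, where $E\rho=\sqrt{\pi/2}$ and $E\rho^3=3E\rho$. The function $h^\circ$ changes sign when $g=-\sqrt{v/u}\,\rho\cos t$ with $0<t<\pi$. It is then positive on $|x|<t$. The operator $P_1\phi'(h^\circ)P_1$ is diagonal in the basis $(\cos x,\sin x)$, with entries

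$$
a+(1-a)M_\pm(t),\qquad M_\pm(t)=\frac{t\pm\sin t\cos t}{\pi}.
$$

We compare these with $\phi'(g)=a+(1-a)1_{t>\pi/2}$, which produces the terms $\delta^2+\beta^2+f$ of (5).

On the sign-change event, replace the density of $g$ by its value at 0. This costs $O(S)$ and turns the law of $g$ into $\sqrt{v/(2\pi u)}\,\rho\sin t\,dt$. Terms linear in $M_\pm$ cancel against the comparison term, because $M_\pm(\pi-t)=1-M_\pm(t)$. The quadratic terms give

$$
I_\pm=\int_0^\pi\big(1_{t>\pi/2}-M_\pm^2\big)\sin t\,dt=\frac1{\pi^2}\Big(4\pm\frac89-\frac4{15}\Big).
$$

Thus $I_+=208/(45\pi^2)$ and $I_-=128/(45\pi^2)$. Since $\|\eta\|^2=\rho^2/2$, the total loss is

$$
\frac{(1-a)^2}{2\nu}\sqrt{\frac vu}\Big(\frac32I_+\delta^2+\frac32I_-\beta^2+\frac{I_++I_-}2f\Big)=\gamma\sqrt{\frac vu}\Big(\frac{13}8\delta^2+\beta^2+\frac78f\Big).
$$

Replacing $u$ by $u_*$ costs $O(\mathcal E)$ and proves (5).

For the last two claims, use $\|P_1\phi(h)\|=\|P_1(\phi'(h)\partial h)\|$ and apply (5) with $\beta=1$. The higher modes of $\partial h$ contribute only on $\mathcal N$. By Lemma A.1(a), they change $EV$ by $O(r\min(1,\sqrt{w/v}))=O(\sqrt w)$, and the unnormalized energy by $O(r\sqrt{Sw})=O(S\sqrt w)$. ∎

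**Lemma B.3 (Transverse contraction).** *If $\mathcal A=0$, then $\mathcal A'=0$ and $\psi_{\ell+1}=\psi_\ell$. Otherwise, $\log(\mathcal A'/\mathcal A)\le\Upsilon$, where $\mathbb E_\ell\Upsilon^2\le C_\alpha$ and*

$$
\mathbb E_\ell\Upsilon\le\frac1D\Big(\varepsilon-\min\big(\tfrac{13}8\theta,\ \tfrac78\theta+\tfrac m2\big)\Big)+C\alpha\sqrt S+C_\alpha\mathcal E .
$$

*Here $C$ does not depend on $\alpha$. In addition, $|\psi_{\ell+1}-\psi_\ell|^2S'/\mathcal A$ has bounded conditional moments.*

*Proof.* The first claim holds because the translation mode is mapped to itself. For $\mathcal A>0$, let $p=E[\partial h]^2\ge\alpha S$, and define

$$
e=\frac{\partial h}{\sqrt p},\qquad\tilde e=\frac{\tilde h-\psi_\ell\partial h}{\sqrt{\mathcal A}},\qquad \Lambda F=\nu^{-1/2}\sum_{k<K}\sqrt{\mu_k}\,P_k(\phi'(h)F).
$$

The pair $e,\tilde e$ is orthonormal for $E[\cdot,\cdot]$. Put $U=[\Lambda e]^2$, $Y=[\Lambda\tilde e]^2$ and $Z=[\Lambda e,\Lambda\tilde e]$. These have bounded moments for fixed $\alpha$. Minimizing at the next layer gives the exact recursions

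$$
p'=\chi p\bar U,\qquad \mathcal A'=\chi\mathcal A\Big(\bar Y-\frac{\bar Z^2}{\bar U}\Big),\qquad\psi_{\ell+1}-\psi_\ell=\sqrt{\frac{\mathcal A}p}\,\frac{\bar Z}{\bar U}.
$$

Since $\bar Z^2\le\bar U\bar Y$, we have $|\psi_{\ell+1}-\psi_\ell|^2\le\chi\mathcal A\bar Y/p'$. This is the last claim. With $\Delta=\bar Y-1$ and the convention $0/0=0$, we may take

$$
\Upsilon=\log\chi+\Delta-\frac{\Delta^2}2+\frac{\Delta_+^3}3-\frac{\bar Z^2}{\bar U\bar Y}.
$$

The first Fourier coefficients of $h$ and $\tilde e$ are jointly circular Gaussian and independent of the other modes. Hence $P_1\tilde e=\delta\eta+\beta\,\partial\eta+\sqrt f\,\tilde\eta$ as in Lemma B.2. Let $y=1-\delta^2-\beta^2-f$ be the share of the other modes in $E[\tilde e]^2$. Their share in $E[e]^2$ is $O(\omega)$, so orthogonality gives $\beta^2\le C\omega$.

We now estimate $EY$. The other modes of $\tilde e$ affect $P_1\Lambda\tilde e$ only on $\mathcal N$, at a cost of $C_\alpha r\sqrt y$. The output modes $k\ne1$ contribute at most $\mu y$ outside $\mathcal N$ and $Cr(\alpha+y)$ on $\mathcal N$. By (5),

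$$
EY-1\le-(1-\mu)y-\frac\theta D\Big(\frac{13}8(1-f)+\frac78f\Big)+C\alpha\sqrt S+C_\alpha\big(\mathcal E+\sqrt{Sy}\big).\tag{6}
$$

Outside $\mathcal N$, we have $Y=\kappa\|P_1\tilde e\|^2$ up to an error $O_\alpha(y)$, and $Z=\kappa\sqrt f\langle\tilde\eta\,\partial\eta\rangle$ up to an error $O_\alpha(\sqrt\omega)$, in every $L^j$. Here $\|P_1\tilde e\|^2$ is exponential with mean $1-y$, and $\langle\tilde\eta\,\partial\eta\rangle$ has variance $1/2$. Therefore

$$
\operatorname{Var}Y=2m-1+O_\alpha(r+y),\qquad\operatorname{Var}Z=\frac{mf}2+O_\alpha(r+\sqrt\omega).\tag{7}
$$

Also $EU,EY\le1+C_\alpha r$. This gives $\mathbb E_\ell\Delta_+^3\le C_\alpha\mathcal E$, and it shows that $(\bar U\bar Y-1)_+$ is $O_\alpha(r+D^{-1/2})$ in $L^2$. The variable $\bar Z^2$ has mean $(EZ)^2+\operatorname{Var}Z/D+O_\alpha(e^{-cD})$ and $L^2$ norm $O_\alpha((EZ)^2+1/D)$. Using $1/t\ge1-(t-1)_+$, we obtain for small $r$

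$$
\mathbb E_\ell\frac{\bar Z^2}{\bar U\bar Y}\ge\frac{\operatorname{Var}Z}D-\frac{C_\alpha(r+D^{-1/2})}D.\tag{8}
$$

For $r$ bounded away from zero, (8) holds after enlarging $C_\alpha$, since its left side is nonnegative.

Combining (6)–(8) with $\mathbb E_\ell\Delta^2\ge\operatorname{Var}Y/D-C_\alpha e^{-cD}$ gives

$$
\mathbb E_\ell\Upsilon\le\frac1D\Big(\varepsilon-(1-f)\frac{13}8\theta-f\Big(\frac78\theta+\frac m2\Big)\Big)+C\alpha\sqrt S+C_\alpha\mathcal E+C_\alpha\Big(\sqrt S+\frac1D\Big)\sqrt y-(1-\mu)y .
$$

The last two terms sum to at most $C_\alpha(S+D^{-2})\le C_\alpha\mathcal E$. Maximizing over $f\in[0,1]$ completes the proof. ∎

**Lemma B.4 (Transverse expansion).** *Let $\mathcal B_\ell$ be $\sigma^2/D$ times the squared distance from $P_1J_\ell\xi$ to $\operatorname{span}(P_1X^{(\ell)},\partial P_1X^{(\ell)})$. Choose $\xi$ with $\mathcal B_0>0$. Then $\Upsilon=\min(1,\log(\mathcal B'/\mathcal B))$ has bounded conditional second moment, and*

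$$
\mathbb E_\ell\Upsilon\ge\frac1D\Big(\varepsilon-2-\frac78\theta\Big)-C\mathcal E .
$$

*Proof.* Write $\tilde h=\sqrt{\mathcal B}\,\tilde\eta+\tilde h^\circ$, where $\tilde\eta$ is a copy of $\eta$ independent of $(h,\tilde h^\circ)$. Condition on $h$ and $\tilde h^\circ$ in every channel. This fixes the plane $\Pi$ from which $\mathcal B'$ is measured.

Anderson's inequality (1955) states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence $\mathcal B'/\mathcal B$ stochastically dominates $\chi G$, where

$$
G=\frac1D\operatorname{dist}(\mathbf y,\Pi)^2,\qquad \mathbf y_i=\nu^{-1/2}P_1(\phi'(h_i)\tilde\eta_i).
$$

Write $G=\bar Y-Q$, where $Y_i=\|\mathbf y_i\|^2$ and $DQ$ is the squared norm of the projection of $\mathbf y$ onto $\Pi$. The conditional covariance of $\mathbf y$ is at most $(2\nu)^{-1}I\preceq I$. Therefore $\mathbb E_\ell Q\le2/D$, and $Q=O(1/D)$ in every $L^j$.

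By Lemma A.1(b), this covariance is at least $cI$ on the four coordinates of two active channels. That subspace contains a unit vector orthogonal to $\Pi$, so $\mathbb E_\ell G^{-1/4}\le CD^{1/4}$. Moreover, $c\le EY\le1$, and $G<EY/4$ has probability at most $Ce^{-cD}$.

The Taylor argument of Lemma A.2 therefore applies to $G$. It bounds the second moment of the negative part of $\Upsilon$, and gives

$$
\mathbb E_\ell\Upsilon\ge\log\chi+\log EY-\frac{\operatorname{Var}Y}{2D(EY)^2}-\frac2{D\,EY}-CD^{-3/2}.
$$

By Lemma A.1(a), $EY=1+O(r)$ and $\operatorname{Var}Y=2m-1+O(r)$. By (5), $EY=1-7\theta/(8D)+O(\mathcal E)$. Substituting these estimates proves the lemma. ∎
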